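# On the undecidability of NL Lambek constraints and of rigid grammar inference from mixed functor-argument data

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm RGC of Béchet and Foret learns rigid non-associative Lambek (NL) grammars from generalized functor-argument structures. It returns a lexicon with type variables, together with unsolved derivability constraints. We prove that NL constraints cannot be solved in general. Although NL is decidable in polynomial time, every recursively enumerable set of words is defined, under a fixed coding, by a single constraint.

Two consequences follow for inference. First, over a fixed alphabet, it is undecidable whether a sample of functor-argument structures is generated by a rigid NL grammar, even when one node of the sample is generalized and all others are classical. Second, the instances of a certain seven-word lexicon with variables are learnable from generalized structures, but no learner that conjectures such instances is set-driven, or both consistent and conservative.

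**Keywords** GRAMMATICAL INFERENCE, CATEGORIAL GRAMMARS, NON-ASSOCIATIVE LAMBEK CALCULUS, UNIFICATION, UNDECIDABILITY, MODEL OF GOLD

## 1 Introduction and background

Buszkowski and Penn (1990) infer a classical categorial grammar by extracting equations between types from the data and solving them by unification. Béchet and Foret (2005) extend this method to NL. There the data also yield *constraints*, that is, sequents $A\vdash B$ between types with variables. Their algorithm RGC solves the equations and keeps the constraints in its output, a *grammar with variables and constraints*.

To turn such an object into a Lambek grammar, one must substitute types for the variables so that the constraints become derivable. This paper shows that there is no general procedure for doing so, and draws the consequences for learning.

- NL constraints define all recursively enumerable (r.e.) sets (Theorem 7). Their solvability is undecidable, even for one constraint without primitive types (Theorem 8).
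- The existence of a rigid NL grammar for a sample is undecidable when the two kinds of data, classical and generalized, are mixed (Theorem 9).
- With purely generalized data, prior knowledge of the form of the lexical types can rule out the usual good properties of unification-based learners (Theorem 10).

**Categorial grammars.** We use NL (Lambek (1961)) without product and without empty antecedents. Types are built with $/$ and $\backslash$ from primitive types, among which is $S$. Antecedents are binary trees of types. The axioms are $A\vdash A$. The rules are cut, the two rules

$$\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\qquad\qquad\frac{\Gamma\vdash B\qquad \Delta[A]\vdash C}{\Delta[(A/B,\Gamma)]\vdash C}$$

and their mirror images for $\backslash$. Cut can be eliminated (Lambek (1961), Kandulski (1988)).

We write $A\le B$, and say that $A$ is *below* $B$, when $A\vdash B$ is derivable. We write $A\equiv B$ when each is below the other. The relation $\le$ is a preorder. The types $A/B$ and $B\backslash A$ are increasing in $A$ and decreasing in $B$, so $\equiv$ is a congruence.

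A *system* is a finite set of constraints. A *solution* is a substitution of variable-free types that makes all of them derivable. If $\mathcal C(x)$ is a system with a distinguished variable, $\mathcal C(A)$ is the result of replacing $x$ by $A$.

**Functor-argument structures.** A *structure* over an alphabet $\Sigma$ is a binary tree with leaves in $\Sigma$. Each internal node has a *classical* label, $/_e$ or $\backslash_e$, or a *generalized* label, $/_{e^+}$ or $\backslash_{e^+}$.

A *rigid grammar* $G$ gives one type to each word. If $F_1$ has type $A/B$ and $F_2$ has type $C$, then

- $/_e(F_1,F_2)$ has type $A$ provided $C=B$;
- $/_{e^+}(F_1,F_2)$ has type $A$ provided $C\le B$.

The backward labels are symmetric. $G$ *generates* the structures of type $S$. Buszkowski and Penn use only classical labels, and Béchet and Foret only generalized ones.

**Learning.** A *learner* is a partial computable map from finite sequences of structures to grammars. It learns a class (Gold (1967)) if, on every enumeration of a language of the class, it is defined on all initial segments and eventually keeps one grammar for that language. Following Kanazawa (1998), it is

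- *consistent* if its output generates the examples seen;
- *conservative* if it keeps its output whenever that output generates the next example;
- *set-driven* if its output depends only on the set of examples seen.

**Earlier work.** Equations between categorial types go back to van Benthem (1987) and to Buszkowski and Penn (1990). Bonato and Retoré (2001) apply unification to complete Lambek proofs. Derivability in NL is polynomial (Aarts and Trautwein (1995)), even from finitely many additional axioms (Buszkowski (2005)).

The system $\{A\vdash x,\ B\vdash x\}$, with $A$ and $B$ variable-free, expresses conjoinability. It was characterized by Pentus (1994) for the associative calculus and by Foret (2003) for NL. Foret (2001) studies unification combined with deduction as a basis for learning. The second-order associative calculus is undecidable (Emms (1995), Kanovich (1995)), but its types contain quantifiers. Outside categorial grammar, satisfiability of subtyping constraints over a finite poset is decidable (Niehren et al. (2005)), and unification in the modal logic K has recently been shown undecidable (Pawlowski (2026)). To our knowledge, the published literature does not settle the solvability of NL constraints.

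Two ingredients of the proof are borrowed. Lemma 1 is a case of the known normal forms for NL (Kandulski (1988), Aarts and Trautwein (1995), Béchet and Foret (2003)). Section 4 adapts the *shifted pairing* technique from rigid E-unification (Plaisted (1995), Gurevich and Veanes (1999)). The main new step is the definition of regular tree languages by NL constraints.

**Organization of the paper.** Section 2 builds pairs and intervals from the two divisions. Section 3 defines regular tree languages by constraints, and Section 4 defines r.e. sets. Section 5 gives the consequences for inference. Section 6 concludes.

## 2 Derivability between two types in NL

### 2.1 Matching and raising

**Lemma 1** *If $p$ is primitive, then $A\le p$ iff $A=p$. Moreover, $A\le C/D$ iff one of the following holds:*

- *(matching) $A=X/Y$ with $X\le C$ and $D\le Y$;*
- *(raising) $D=Y\backslash X$ with $X\le C$ and $A\le Y$.*

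*Symmetrically, $A\le D\backslash C$ iff either $A=Y\backslash X$ with $X\le C$ and $D\le Y$, or $D=X/Y$ with $X\le C$ and $A\le Y$.*

**Proof:** A cut-free derivation of $A\vdash p$ can only be an axiom. Each of matching and raising gives $A\le C/D$ by a left rule followed by a right rule.

For the converse, let $A$ and $D$ be types with $\Delta[(A,D)]\vdash C$ derivable. We claim that there are $X,Y$ such that $\Delta[X]\vdash C$ is derivable and either $A=X/Y$ and $D\le Y$, or $D=Y\backslash X$ and $A\le Y$.

Use induction on a cut-free derivation, which cannot be an axiom. If the last rule is a left rule that creates the pair $(A,D)$, its premises give the claim. Otherwise the pair occurs intact in one premise. Apply the induction hypothesis to that premise, then apply the rule again.

Finally, $A\le C/D$ implies $(A,D)\vdash C$, to which the claim applies. ■

**Example 1** The constraint $x\vdash x/(S\backslash S)$ has the solution $S$, by raising. By monotonicity it also has the solutions $S/(S\backslash S)$, $(S/(S\backslash S))/(S\backslash S)$, and so on. Thus a cyclic constraint can unfold to any finite depth and then stop, which a cyclic equation cannot do.

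In Sections 2 to 4 we fix two types $a$ and $e$ such that

$$\text{no type below } a \text{ has the form } Y\backslash X,\quad\text{and no type below } e \text{ has the form } X/Y. \tag{$*$}$$

By Lemma 1, any primitive types satisfy $(*)$, whether equal or not. So do $a=V/(V/V)$ and $e=(V\backslash V)\backslash V$, for any type $V$.

### 2.2 Pairs

Call $D$ *plain* if no type below $D$ has the form $Y\backslash X$.

Define the *core* $A^\circ$ of a type as follows. If $A$ is $C/(Y\backslash X)$ or $(X/Y)\backslash C$ with $X\le C$, then $A^\circ=Y^\circ$. Otherwise $A^\circ=A$. The core is a subformula of $A$, and $A^\circ\le A$ by raising.

For plain $D$ we have

$$A\le C/D\iff A=P/Q\ \text{ with } P\le C,\ D\le Q, \tag{$\downarrow$}$$

$$C/D\le A\iff A^\circ=P/Q\ \text{ with } C\le P,\ Q\le D. \tag{$\uparrow$}$$

The first equivalence holds because raising is excluded. It shows that $C/D$ is plain too.

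In the second, the implication from right to left follows from $A^\circ\le A$. The other is proved by induction on $A$. If $C/D\le A$ holds by raising, then $C/D\le Y$ and $A^\circ=Y^\circ$ for a proper subformula $Y$. If it holds by matching, then $A=P/Q$ with $C\le P$ and $Q\le D$. In that case $Q$ does not have the form $Y\backslash X$, so $A^\circ=A$.

**Definition.** The *pair* $\langle X,Y\rangle$ is the type $X/(a/(Y/a))$.

**Lemma 2 (Pairs)**

1. *If $A$ is below some pair, it has subformulas $A^0,A^1$ such that, for all $X,Y$: $A\le\langle X,Y\rangle$ iff $A^0\le X$ and $A^1\le Y$.*
2. *If $A$ is above some pair, it has subformulas $A_0,A_1$ such that, for all $X,Y$: $\langle X,Y\rangle\le A$ iff $X\le A_0$ and $Y\le A_1$.*
3. *$\langle X,Y\rangle\le\langle X',Y'\rangle$ iff $X\le X'$ and $Y\le Y'$.*

*In particular, if $A$ lies between two pairs, then $\langle A_0,A_1\rangle\le A\le\langle A^0,A^1\rangle$ and $A_i\le A^i$.*

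**Proof:** The types $a$, $Y/a$ and $a/(Y/a)$ are plain. By $(\downarrow)$, $(\uparrow)$, $(\downarrow)$ in turn, $A\le\langle X,Y\rangle$ iff

$$A=P/Q,\quad Q^\circ=P'/(P''/Q''),\quad a\le P',\quad a\le Q'',\quad P\le X,\quad P''\le Y.$$

By $(\uparrow)$, $(\downarrow)$, $(\uparrow)$ in turn, $\langle X,Y\rangle\le A$ iff

$$A^\circ=P/(P'/Q'),\quad Q'^{\,\circ}=P''/Q'',\quad P'\le a,\quad Q''\le a,\quad X\le P,\quad Y\le P''.$$

In each line, only the last two conditions involve $X$ and $Y$. This proves (1) and (2), with the subformulas $P$ and $P''$. When $A$ is itself a pair, these are its two components, which proves (3). ■

By (3), two constraints $A\vdash B$ and $A'\vdash B'$ have the same solutions as $\langle A,A'\rangle\vdash\langle B,B'\rangle$. So every system can be *merged* into one constraint.

### 2.3 Intervals

**Definition.** A *list of intervals* is a type defined by

$$[\ ]=e,\qquad [L_1,U_1;\dots;L_r,U_r]=U_1/\big([L_2,U_2;\dots;L_r,U_r]\backslash L_1\big).$$

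In particular $[L,U]=U/(e\backslash L)$. We write $[P]$ for $[P,P]$. A list is increasing in each $U_j$ and decreasing in each $L_j$.

**Lemma 3 (Intervals)** *Let $B=[L_1,U_1;\dots;L_r,U_r]$.*

1. *$e\le B$ iff $L_j\le U_j$ for all $j$.*
2. *If $[L,U]\le B$, then $L_j\le L$ and $U\le U_j$ for some $j$. The converse holds if $r=1$ or $e\le B$.*
3. *If $e\le A\le[L,U]$ and $A\not\le e$, then $A$ has proper subformulas $X\le P$ such that $[X]\le A$, $[P]\le A$ and $A\le[X,P]$.*

**Proof of (1) and (2):** We use induction on $r$. For $r=0$, both follow from $e\le e$ and $(*)$. For $r>0$, write $B=U_1/(Y\backslash L_1)$.

By $(*)$, $e\le B$ can hold only by raising, that is, iff $L_1\le U_1$ and $e\le Y$. This gives (1).

If $[L,U]\le B$ holds by raising, then $[L,U]\le Y$ and the induction hypothesis applies. If it holds by matching, then $U\le U_1$ and $Y\backslash L_1\le e\backslash L$. By $(*)$ the latter holds by matching, so $L_1\le L$.

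For the converse, $e$ is below the part of the list after position $j$. So $[L,U]$ is below the part starting at position $j$, by matching. Raising then adds the earlier intervals one at a time. ■

**Proof of (3):** We use induction on $A$. As $A\not\le e$, the inequality $A\le U/(e\backslash L)$ holds by matching. So $A=P/D$ with $e\backslash L\le D$. The inequality $e\le A$ holds by raising, so

$$A=P/(Y\backslash X'),\qquad e\le Y,\qquad X'\le P.$$

It follows that $Y\le A$ and $[X',P]\le A$. Hence $[P]\le A$ and $[X']\le A$.

Now consider $e\backslash L\le Y\backslash X'$. If it holds by matching, then $Y\le e$. So $A\le[X',P]$, and we take $X=X'$.

If it holds by raising, then $Y=P'/D'$ with $P'\le X'$ and $e\backslash L\le D'$. Thus $e\le Y\le[L,X']$, and $Y\not\le e$ by $(*)$. The induction hypothesis gives subformulas $X\le P''$ of $Y$ with $[X]\le Y$ and $[P'']\le Y\le[X,P'']$.

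From $[P'']\le[L,X']$ and (2) we get $P''\le X'$. Therefore $X\le P$, $[X]\le A$ and $Y\le X'/(e\backslash X)$. The last inequality is equivalent to $e\backslash X\le Y\backslash X'$, which gives $A\le[X,P]$. ■

## 3 Regular tree languages and constraints

### 3.1 From trees to types

A *tree* is here a finite prefix-closed subset of $\{0,1\}^*$. It is either $\emptyset$, of height $0$, or $(t_0,t_1)=\{\varepsilon\}\cup 0t_0\cup 1t_1$, of height one more than the larger height of $t_0,t_1$.

**Definition.** Let $N(X,Y)=[\langle e,e\rangle,\langle X,Y\rangle]$. The *code* and the *envelope* of a tree are given by $\mathrm{code}(\emptyset)=\mathrm{env}(\emptyset)=e$ and

$$\mathrm{code}(t_0,t_1)=[\langle\mathrm{code}(t_0),\mathrm{code}(t_1)\rangle],\qquad \mathrm{env}(t_0,t_1)=N(\mathrm{env}(t_0),\mathrm{env}(t_1)).$$

**Lemma 4 (Codes)**

1. *$e\le\mathrm{code}(t)$ and $e\le\mathrm{env}(t)$. Also, $\mathrm{code}(t)\le e$ iff $t=\emptyset$.*
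2. *$\mathrm{code}(t_0,t_1)\le N(X,Y)$ iff $\mathrm{code}(t_0)\le X$ and $\mathrm{code}(t_1)\le Y$. Hence $\mathrm{code}(s)\le\mathrm{env}(t)$ iff $s\subseteq t$.*
3. *If $\mathrm{code}(s)\le\mathrm{code}(t)$, then $s=\emptyset$ or $s=t$.*

**Proof:** Part (1) follows by induction from Lemma 3(1) and $(*)$. The first statement of (2) follows from Lemmas 3(2) and 2(3), together with (1). The second follows from the first by induction.

For (3), let $s=(s_0,s_1)$. Then $t=(t_0,t_1)$ by (1). Lemmas 3(2) and 2(3) give $\mathrm{code}(s_i)\equiv\mathrm{code}(t_i)$. By induction on $|s|+|t|$, applied in both directions, $s_i=t_i$. ■

### 3.2 Two systems for a regular language

Let $R$ be a regular set of trees, that is, a union of classes of a congruence of finite index for the operation $(t_0,t_1)$. We refine the congruence so that *two trees in the same class contain the same words of length at most one*. In particular, $o=\{\emptyset\}$ is a class.

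For classes $q,q_0,q_1$, we write $q\to(q_0,q_1)$, and speak of a *transition*, if $(t_0,t_1)\in q$ whenever $t_0\in q_0$ and $t_1\in q_1$.

Take variables $x$ and $h$, and a variable $b_q$ for each class $q$. Given types $m_q$, consider the system

$$e\vdash x,\qquad x\vdash h,\qquad h\vdash N(h,h),\qquad [x]\vdash[m_q,b_q]_{q\subseteq R},$$

$$b_q\vdash\Phi_q\ \text{ for each } q,\quad\text{where}\quad \Phi_q=\big[\langle m_{q_0},m_{q_1}\rangle,\langle b_{q_0},b_{q_1}\rangle\big]_{q\to(q_0,q_1)}.$$

A subscripted bracket is a list with one interval for each value of the subscript, in a fixed order. Thus $\Phi_o=e$.

**Definition.** $\mathrm{Exact}_R(x)$ is this system with $m_o=e$ and $m_q=[\langle h,h\rangle,\langle e,e\rangle]$ for $q\ne o$. $\mathrm{Cover}_R(x)$ is this system with $m_q=e$ for all $q$.

The cyclic constraints unfold as in Example 1. In the first system, the reversed interval $m_q$ prevents a tree from ending too early.

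### 3.3 Properties of the two systems

**Property 5** *$\mathrm{Exact}_R(A)$ is solvable iff $A\equiv\mathrm{code}(t)$ for some $t\in R$.*

**Property 6** *If $r\in R$, then $\mathrm{Cover}_R(\mathrm{env}(r))$ is solvable. If $\mathrm{Cover}_R(A)$ is solvable, then some $r\in R$ contains every tree $t$ with $\mathrm{code}(t)\le A$.*

Both proofs use the following decomposition. Fix a solution of either system, and denote the values of $h,b_q,m_q,\Phi_q$ by the same symbols. Say that a type $A$ *has state* $q$ if

$$e\le A\le h\quad\text{and}\quad m_q\le A\le b_q.$$

By Lemma 3(2), the value of $x$ has some state $q\subseteq R$.

Suppose that $A$ has state $q$ and $A\not\le e$. Since $A\le N(h,h)$, Lemma 3(3) provides subformulas $X\le P$. Let $Z$ be either of them. Then $[Z]\le N(h,h)$ and $[Z]\le\Phi_q$. By Lemma 3(2), for some transition $q\to(q_0,q_1)$ depending on $Z$,

$$\langle e,e\rangle\le Z\le\langle h,h\rangle,\qquad \langle m_{q_0},m_{q_1}\rangle\le Z\le\langle b_{q_0},b_{q_1}\rangle.$$

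Lemma 2 now gives, for $i=0,1$:

$$Z_i\le Z^i,\ \text{ and both are proper subformulas of } A \text{ that have state } q_i. \tag{$\dagger$}$$

**Proof of property 5 (only if):** We show by induction on $A$ that a type of state $q$ is equivalent to the code of a tree in $q$.

If $q=o$, then $e\le A\le b_o\le e$. Otherwise $m_q\le A$ and $(*)$ give $A\not\le e$, so $(\dagger)$ applies.

By induction, $Z_i$ and $Z^i$ are equivalent to codes of trees in $q_i$. These two trees are both empty or both nonempty, so they are equal by Lemma 4(3). As $\langle Z_0,Z_1\rangle\le Z\le\langle Z^0,Z^1\rangle$, we obtain

$$X\equiv\langle\mathrm{code}(s_0),\mathrm{code}(s_1)\rangle,\qquad P\equiv\langle\mathrm{code}(t_0),\mathrm{code}(t_1)\rangle,$$

with $(s_0,s_1)$ and $(t_0,t_1)$ in $q$.

From $X\le P$ we get $\mathrm{code}(s_i)\le\mathrm{code}(t_i)$. By the refinement of the congruence, $s_i$ is empty iff $t_i$ is. So $s_i=t_i$, and $X\equiv P$. Now $[P]\le A\le[X,P]$ gives $A\equiv\mathrm{code}(t_0,t_1)$. ■

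**Proof of property 5 (if):** We may assume $A=\mathrm{code}(t)$. Choose representatives $t_q\in q$ such that, for $q\neq o$, $t_q=(t_{q_0},t_{q_1})$ for some transition from $q$. This is possible by induction on the least height of a tree in $q$. Let $H$ bound the heights of $t$ and of all the $t_q$.

Put $B_0=e$, $B_{k+1}=N(B_k,B_k)$ and $h=B_H$. Since $B_0\le B_1$, monotonicity gives $h\le N(h,h)$. The type $h$ is the envelope of the full tree of height $H$. So every tree $s\in q$ of height at most $H$ satisfies $\mathrm{code}(s)\le h$, by Lemma 4(2). It also satisfies $m_q\le\mathrm{code}(s)$, by Lemma 3(2).

Put $b^0_q=\mathrm{code}(t_q)$, and let $b^{k+1}_q$ be the value of $\Phi_q$ at the tuple $b^k$. Then $b^k_o=e$ for all $k$.

Suppose that $m_q\le b^k_q$ for all $q$. Then the converse part of Lemma 3(2) applies to $b_q^{k+1}$. For a tree $(s_0,s_1)\in q$ of height at most $H$, with $s_i\in q_i$, it gives

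$$\mathrm{code}(s_0)\le b^k_{q_0}\ \text{ and }\ \mathrm{code}(s_1)\le b^k_{q_1}\quad\Longrightarrow\quad\mathrm{code}(s_0,s_1)\le b^{k+1}_q.$$

The supposition holds for $k=0$. Applying the implication to the representatives gives $b^0_q\le b^1_q$. By monotonicity $b^k_q\le b^{k+1}_q$ for all $k$, so the supposition holds for all $k$.

Induction on $k\le H$ now gives $\mathrm{code}(s)\le b^k_q$ for every $s\in q$ of height at most $k$. Hence $h$ and $b_q=b^H_q$ solve the system; the constraint on $[x]$ holds by Lemma 3(2). ■

**Proof of property 6:** Let $r\in R$ have height $H$. Take $h=B_H$, start from $b^0_q=e$, and define $b^{k+1}$ from $b^k$ as above. Lemma 3(1) gives $b^0_q\le b^1_q$, so the sequence is increasing. By induction on $k$ and Lemma 3(2), every $s\in q$ of height at most $k$ satisfies $\mathrm{env}(s)\le B_k$ and $\mathrm{env}(s)\le b^k_q$. Thus $h$ and $b^H$ solve $\mathrm{Cover}_R(\mathrm{env}(r))$.

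For the second statement, we show by induction that if $A$ has state $q$, then some $r\in q$ contains every $t$ with $\mathrm{code}(t)\le A$.

If $A\le e$, the only such $t$ is $\emptyset$, and any $r\in q$ will do. Otherwise apply $(\dagger)$ with $Z=P$. The induction hypothesis gives trees $r_i\in q_i$ for the types $P^i$. Put $r=(r_0,r_1)\in q$. If $\mathrm{code}(t_0,t_1)\le A\le[X,P]$, then

$$\langle\mathrm{code}(t_0),\mathrm{code}(t_1)\rangle\le P\le\langle P^0,P^1\rangle.$$

So $t_i\subseteq r_i$ for $i=0,1$, as required. ■

## 4 Recursively enumerable sets and constraints

### 4.1 Computations as trees

Let $W\subseteq\{0,1\}^*$ be r.e. A deterministic Turing machine for $W$ provides an alphabet $\Omega\supseteq\{0,1\}$, a partial function $\mathrm{next}$ on $\Omega^*$, and a regular set of *final* words, such that:

- $w\in W$ iff $\mathrm{next}^l(w)$ is final for some $l\ge1$, for every $w\in\{0,1\}^*$;
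- the graph of $\mathrm{next}$ is recognized by a finite automaton that reads the two words in parallel, padded with a new symbol $\#$.

Indeed, $\mathrm{next}$ sends an input to its initial configuration and a configuration to its successor. The final words are the accepting configurations.

A *mark of track* $k\in\{1,2\}$ is a pair $(k,\gamma)$ with $\gamma\in\Omega\cup\{\#\}$. We identify marks with distinct natural numbers, numbering those for $0$, $1$ and $\#$ independently of $W$. Define the following trees.

- $\mathrm{list}()=\emptyset$, and $\mathrm{list}(t_0,\dots,t_k)=(\mathrm{list}(t_1,\dots,t_k),t_0)$. Thus $t_i$ sits at address $0^i1$.
- $\mathrm{cell}(\gamma,\delta)$ is the set of prefixes of $0^\mu1$ and $0^\nu1$, for the marks $\mu=(1,\gamma)$ and $\nu=(2,\delta)$.
- $\mathrm{row}(u,v)$ is the list of the cells formed from corresponding letters of $u$ and $v$, after both words are padded with $\#$ to length $\max(|u|,|v|)+1$.

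A list of rows contains $0^i10^j10^\mu1$ iff cell $j$ of row $i$ exists and carries the mark $\mu$.

**Definition.**

- $\mathit{Step}$ is the set of nonempty lists of rows $\mathrm{row}(u,\mathrm{next}(u))$, where $\mathrm{next}(u)$ is final in the last row.
- $\mathit{Copy}$ is the set of nonempty lists of rows $\mathrm{row}(u,u)$, where $u\in\{0,1\}^*$ in the first row and $u$ is final in the last.
- $\mathit{One}_k$ is the set of trees that never contain both $0^i10^j10^\mu1$ and $0^i10^j10^\nu1$ for distinct marks $\mu,\nu$ of track $k$.

These sets are regular. For the first two, a tree automaton runs a word automaton along each row. For $\mathit{One}_k$, an automaton for the complement guesses the offending cell.

If the union of two lists of rows belongs to $\mathit{One}_k$, then the lists carry the same word on track $k$ in every row that both possess. This is because each word is followed by at least one $\#$, so two different words differ in a cell present in both rows.

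### 4.2 Definability and undecidability

For $w\in\{0,1\}^*$, put $T_w=\mathrm{code}(\mathrm{row}(w,w))$. These types do not depend on $W$. They are pairwise incomparable by Lemma 4(3).

**Theorem 7 (Definability)** *From a machine for an r.e. set $W\subseteq\{0,1\}^*$ one can compute a system $\mathcal C_W(z)$ such that, for every type $A$,*

$$\mathcal C_W(A)\text{ is solvable}\iff A\equiv T_w\text{ for some } w\in W.$$

**Proof:** The system is the union of the following, where the first four systems use disjoint auxiliary variables:

$$\mathrm{Exact}_{\mathit{Step}}(x),\quad\mathrm{Exact}_{\mathit{Copy}}([\langle y,z\rangle]),\quad\mathrm{Cover}_{\mathit{One}_1}(j_1),\quad\mathrm{Cover}_{\mathit{One}_2}(j_2),$$

$$x\vdash j_1,\qquad[\langle y,z\rangle]\vdash j_1,\qquad x\vdash j_2,\qquad y\vdash j_2.$$

Consider a solution. By Property 5, $x\equiv\mathrm{code}(s)$ and $[\langle y,z\rangle]\equiv\mathrm{code}(t)$, with $s\in\mathit{Step}$ and $t\in\mathit{Copy}$. Let the rows of $s$ be $\mathrm{row}(u_i,\mathrm{next}(u_i))$ for $0\le i\le k$. Let those of $t$ be $\mathrm{row}(c_i,c_i)$ for $0\le i\le l$. Let $t'$ be $t$ without its first row.

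Lemmas 3(2) and 2(3) give $y\equiv\mathrm{code}(t')$ and $z\equiv T_{c_0}$. Any tree contained in a member of $\mathit{One}_1$ or $\mathit{One}_2$ belongs to the same set. So Property 6 gives $s\cup t\in\mathit{One}_1$ and $s\cup t'\in\mathit{One}_2$. Hence

$$u_i=c_i\quad\text{and}\quad\mathrm{next}(u_i)=c_{i+1}\qquad\text{for } 0\le i\le\min(k,l-1).$$

Here $l\ge1$, since an input word is not final. If $l-1\le k$, the computation from $c_0$ reaches the final word $c_l$. Otherwise it reaches the final word $\mathrm{next}(u_k)$. In both cases $c_0\in W$.

Conversely, let $w=c_0,\dots,c_l$ be an accepting computation. Form $s$, $t$ and $t'$ as above, with $k=l-1$ and $u_i=c_i$. Then $s\cup t\in\mathit{One}_1$ and $s\cup t'\in\mathit{One}_2$. Take

$$x=\mathrm{code}(s),\quad y=\mathrm{code}(t'),\quad z=T_w,\quad j_1=\mathrm{env}(s\cup t),\quad j_2=\mathrm{env}(s\cup t').$$

The last four constraints hold by Lemma 4(2). Properties 5 and 6 supply values for the auxiliary variables. All these values are built from $a$ and $e$ alone. Finally, $T_w$ may be replaced by any equivalent type. ■

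Since derivability is decidable, the set of all $w$ such that $\mathcal C(T_w)$ is solvable is r.e. for any system $\mathcal C(z)$. So the sets of words definable in this way are exactly the r.e. sets.

From now on, $K\subseteq\mathbb N$ is a fixed r.e.-complete set. Put

$$\alpha=a/(\mathrm{env}(\mathrm{cell}(1,1))/a),\qquad\beta=e\backslash\langle e,e\rangle,\qquad I_n=\mathrm{env}(\mathrm{row}(1^n,1^n)).$$

Then $N(X,\mathrm{env}(\mathrm{cell}(1,1)))=(X/\alpha)/\beta$. In particular, $I_{n+1}=(I_n/\alpha)/\beta$.

**Theorem 8 (Undecidability)** *There is a constraint $E\vdash E'$, with a distinguished variable $\rho$, that has a solution with $\rho=I_n$ iff $n\in K$. Solvability of NL constraints is r.e.-complete, even for a single constraint with a bounded number of variables and no primitive type.*

**Proof:** Let $W=\{1^n:n\in K\}$, and merge $\mathcal C_W(z)\cup\{z\vdash\rho\}$ into one constraint. By Lemma 4(2), $T_w\le I_n$ iff $w=1^n$. Theorem 7 then gives the first statement.

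For the second, replace $\rho$ by $I_n$. Then write $v/(v/v)$ for $a$ and $(v\backslash v)\backslash v$ for $e$, where $v$ is a new variable. Every value of $v$ satisfies $(*)$, so the resulting constraint is solvable iff $n\in K$. ■

## 5 Consequences for inference from functor-argument data

### 5.1 Samples with one generalized node

When all nodes of a sample are classical, unification decides whether a rigid grammar generates it (Buszkowski and Penn (1990)). One generalized node is enough to make this undecidable.

**Theorem 9** *There is a finite alphabet $\Sigma$ with the following properties, for finite samples $D$ over $\Sigma$ that contain exactly one generalized node in all.*

1. *It is r.e.-complete to decide whether some rigid NL grammar generates every structure of $D$.*
2. *No total computable function of $D$ bounds the size of the smallest such grammar, when one exists.*
3. *No consistent learner of rigid NL grammars that outputs rigid NL grammars has a total computable time bound on these samples.*

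**Proof:** Take $a=e=S$, and $E\vdash E'$ as in the first statement of Theorem 8. For each subformula $A$ of $E$, $E'$, $\alpha$, $\beta$ or $I_0$, the alphabet has two words $\mathsf w_A$ and $\mathsf k_A$. Put

$$F_0=\mathsf w_\rho,\qquad F_{i+1}=/_e(/_e(F_i,\mathsf w_\beta),\mathsf w_\alpha).$$

The sample $D_n$ consists of the structures in the left column below. The right column gives the condition for a rigid grammar $G$ to generate each of them, given the preceding lines.

| Structure | Condition on $G$ |
|---|---|
| $\mathsf w_S$ | $G(\mathsf w_S)=S$ |
| $/_e(\mathsf k_A,\mathsf w_A)$, for every $A$ | $G(\mathsf k_A)=S/G(\mathsf w_A)$ |
| $/_e(\mathsf k_B,/_e(\mathsf w_A,\mathsf w_C))$, for $A=B/C$ | $G(\mathsf w_A)=G(\mathsf w_B)/G(\mathsf w_C)$ |
| $/_e(\mathsf k_B,\backslash_e(\mathsf w_C,\mathsf w_A))$, for $A=C\backslash B$ | $G(\mathsf w_A)=G(\mathsf w_C)\backslash G(\mathsf w_B)$ |
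| $/_e(\mathsf k_{I_0},F_n)$ | $G(\mathsf w_\rho)=I_n$ |
| $/_{e^+}(\mathsf k_{E'},\mathsf w_E)$ | $G(\mathsf w_E)\le G(\mathsf w_{E'})$ |

The first four lines say exactly that $G(\mathsf w_A)=\sigma(A)$ and $G(\mathsf k_A)=S/\sigma(A)$ for a substitution $\sigma$. The last two say that $\sigma(\rho)=I_n$ and that $\sigma$ solves $E\vdash E'$. So some rigid grammar generates $D_n$ iff $n\in K$. The problem is r.e., since grammars can be enumerated and tested. This proves (1).

There are finitely many grammars of a given size, up to renaming the primitive types other than $S$. A bound as in (2) would therefore decide $K$. For (3), run the learner on $D_n$ for the allotted time, and test whether it has returned a grammar that generates $D_n$. This would also decide $K$. ■

RGC itself extends to mixed samples: at a classical node, it identifies the two variables instead of writing a constraint. On $D_n$ its unification step always succeeds and leaves one constraint. The whole difficulty lies in passing from this output to an NL grammar.

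### 5.2 Generalized structures and templates

In this subsection all nodes are generalized, as in Béchet and Foret (2005). We write $\mathcal{FL}(G)$ for the set of such structures that $G$ generates. It is an effectively regular tree language, since only subformulas of lexical types occur at the nodes. The same holds for grammars with variables and constraints.

**Definition.** A *template* is a rigid grammar whose types may contain variables. Its *instances* are obtained by substituting variable-free types. A *learner for the template* outputs only instances and learns the class of all instances.

Every template has a consistent learner. Béchet and Foret (2005, Property 2 and Theorem 4) show the following, for any enumeration of $\mathcal{FL}(G)$ with $G$ rigid: the output of RGC always exists, generates the examples seen, and eventually has the language $\mathcal{FL}(G)$. After $i$ examples, search the first $i$ instances for one with the same language as that output, and return the first found. If there is none, return the first instance that generates the examples.

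For general indexed families, conservativeness and set-drivenness are known to restrict learning (Angluin (1980), Lange and Zeugmann (1996)). The next theorem finds such restrictions among rigid NL grammars. We assume four distinct primitive types $S,a,e,p$.

**Theorem 10** *There is a template on seven words for which no learner is set-driven, and no learner is both consistent and conservative.*

**Proof:** Let $W=\{1^n:n\in\mathbb N\}\cup\{1^n0:n\in K\}$. Merge $\mathcal C_W(z)$ into one constraint $M\vdash M'$. Put $U=\mathrm{env}(\mathrm{row}(\varepsilon,\varepsilon)\cup\mathrm{row}(0,0))$. By Lemma 4(2), $T_v\le U$ iff $v\in\{\varepsilon,0\}$. The template is

$$\mathsf f\mapsto S/(M'/p),\qquad\mathsf g\mapsto M/p,\qquad\mathsf k\mapsto S/U,\qquad\mathsf k'\mapsto S/T_\varepsilon,$$

$$\mathsf w\mapsto z,\qquad\mathsf w_\alpha\mapsto\alpha,\qquad\mathsf w_\beta\mapsto\beta.$$

Let $F_0=\mathsf w$ and $F_{i+1}=/_{e^+}(/_{e^+}(F_i,\mathsf w_\beta),\mathsf w_\alpha)$. Put

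$$D_n=\{/_{e^+}(\mathsf f,\mathsf g),\ /_{e^+}(\mathsf k,F_n)\},\qquad D_n^+=D_n\cup\{/_{e^+}(\mathsf k',F_n)\}.$$

*(i) For every $n$, some instance has the language $D_n^+$. If $n\in K$, some instance has the language $D_n$.*

Let $w=1^nv_0\in W$ with $v_0\in\{\varepsilon,0\}$. Take the solution $\sigma$ built in Theorem 7, so that $\sigma(z)=T_w$. For $v=1^iv_0$ with $0\le i\le n$, write $T_v=[P_v]$. Call *available* the seven lexical types, the type $S$, and these $T_v$ and $P_v$.

We use the count invariant (van Benthem (1991)). Give each type a weight in the free abelian group on the primitive types, where $A/B$ and $B\backslash A$ have the weight of $A$ minus that of $B$. By Lemma 1, $A\le B$ implies equal weights. The weights of $T_v$, $P_v$, $\alpha$ and $\beta$ are respectively $e$, $2e-2a$, $2a-e$ and $e-2a$. The weights of the other available types involve $S$ or $p$.

Together with Lemmas 1 and 4, this determines all applications between available types.

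| Functor | Available arguments accepted | Result |
|---|---|---|
| $\sigma(M)/p$, $\beta$ | none, since $p$ and $e$ are not available | |
| $\alpha$ | none, since the weight would be $e-a$ | |
| $T_v$ | $\beta$ | $P_v$ |
| $P_v$ | $\alpha$ if $v=1v'$; otherwise none | $T_{v'}$ |
| $S/(\sigma(M')/p)$ | $\sigma(M)/p$ | $S$ |
| $S/U$ | $T_{v_0}$ | $S$ |
| $S/T_\varepsilon$ | $T_\varepsilon$ if $v_0=\varepsilon$; otherwise none | $S$ |

For the fourth line, the argument type of $P_v$ is $a/(\mathrm{code}(c)/a)$, where $c$ is the first cell of $\mathrm{row}(v,v)$. It is above $\alpha$ iff $c\subseteq\mathrm{cell}(1,1)$.

All results in the table are available, so no other type occurs in a structure. The language is therefore $D_n^+$ if $v_0=\varepsilon$, and $D_n$ if $v_0=0$.

*(ii) If $n\notin K$, every instance that generates $D_n$ generates $D_n^+$.*

We first examine one step. Suppose $Z=(Z'/Y)/Y'\equiv T_w$, with $\alpha\le Y$ and $\beta\le Y'$. Then $T_w\le(Z'/\alpha)/\beta$. By Lemma 4(2), $w=1w'$ and $T_{w'}\le Z'$.

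The same lemma gives $Z\le T_w\le(T_{w'}/\alpha)/\beta$. As $Z\not\le e$, the inequality $Z\le(T_{w'}/\alpha)/\beta$ holds by matching. So $Z'/Y\le T_{w'}/\alpha$, and $(\downarrow)$ gives $Z'\le T_{w'}$. Thus $Z'\equiv T_{w'}$.

Now let the instance given by $\sigma$ generate $D_n$. The first structure gives $\sigma(M)\le\sigma(M')$, so $\sigma(z)\equiv T_w$ for some $w\in W$. Applying the step $n$ times, $w=1^nv$ and the type of $F_n$ is equivalent to $T_v$. The second structure gives $T_v\le U$, so $v\in\{\varepsilon,0\}$. Since $n\notin K$, we have $v=\varepsilon$. Hence $/_{e^+}(\mathsf k',F_n)$ is generated.

*(iii) Conclusion.*

Let $\phi$ be a learner for the template that is set-driven, or consistent and conservative. Let $G_n$ be its output on the two elements of $D_n$. This output is defined, because they begin an enumeration of $D_n^+$.

If $n\in K$, repeating these two elements enumerates a language of the class, and $\phi$ never changes $G_n$. So $\mathcal{FL}(G_n)=D_n$. If $n\notin K$, then $\mathcal{FL}(G_n)\ne D_n$ by (ii). Equality of regular tree languages is decidable, so $K$ would be decidable. ■

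## 6 Conclusion and remarks

The constraints that Béchet and Foret attach to a grammar form a computationally universal language. Leaving them unsolved is more than a convenience. On mixed samples, no computable time bound suffices to replace the output of RGC by a consistent NL grammar. For a suitable template, no set-driven learner can output instances, although RGC depends only on the set of its examples.

Both divisions are needed for undecidability. In the calculus with $/$ alone, Lemma 1 gives $A\le B$ iff $A=B$, so constraints are ordinary equations.

Theorem 8 also shows that admissibility of rules in NL is undecidable. Consider a rule whose premise is a constraint and whose conclusion is $x\vdash x/x$, for a new variable $x$. It is admissible iff the premise has no solution.

The constraints that RGC extracts from a purely generalized sample, with no template, always have a variable on the right. Our lower bounds do not apply to that special form. The proof also depends on Lemma 1, so it does not cover NL with product or with empty antecedents.
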